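# THE HALPERN–ISHIKAWA ALGORITHM WITH INDEPENDENT SELECTIONS FOR A FINITE FAMILY OF LIPSCHITZ HEMICONTRACTIVE-TYPE MULTI-VALUED MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Woldeamanuel, Sangago and Zegeye repaired their convergence theorem for $L$-Lipschitz hemicontractive-type mappings in Hilbert space by requiring the two selections in each step to be close to each other. We study their algorithm without this requirement, keeping the demiclosedness and endpoint assumptions. For convex values and $L\ge1$, we prove strong convergence for arbitrary selections with steps up to $0.45/(L+1)$, and for nearest-point selections with steps below $1/(1+L+\sqrt{1+L^2})$. For $L>1$ and two or more mappings, the second bound is sharp, the first cannot be raised to $0.46/L$, and we find the exact regions of admissible constant parameters up to their boundaries. For non-convex values, small equal steps are guaranteed to work exactly when a midpoint convexity constant exceeds $\sqrt3/2$.

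**Keywords:** Hausdorff metric; hemicontractive-type mapping; Ishikawa iteration; selection; sharp step size; strong convergence.

**2020 AMS Subject Classification:** 47H04, 47H10, 47J26, 65J15.

## 1. Introduction

Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$. We write $CB(K)$ for the nonempty closed bounded subsets of $K$, and $D$ for the Hausdorff metric. A mapping $T:K\to CB(K)$ is *$L$-Lipschitz* if $D(Tx,Ty)\le L\|x-y\|$ for all $x,y\in K$. We put
$$F(T)=\{p\in K:p\in Tp\},\qquad P_Tx=\{u\in Tx:\|x-u\|=d(x,Tx)\}.$$

The mapping $T$ is *hemicontractive-type* if $F(T)\neq\emptyset$ and
$$D^2(Tx,Tp)\le\|x-p\|^2+\|x-u\|^2\qquad(x\in K,\ u\in Tx,\ p\in F(T)).$$
Under the endpoint condition $Tp=\{p\}$, this says that every $u\in Tx$ satisfies
$$\|u-p\|^2\le\|x-p\|^2+d(x,Tx)^2.\tag{1}$$
A single-valued hemicontractive-type mapping is called *hemicontractive*.

Given $T_1,\dots,T_N$, extend the indices periodically. The methods of Halpern [5] and Ishikawa [7] combine into the scheme $x_1=w\in K$,
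$$\begin{cases}y_n=(1-\beta_n)x_n+\beta_nu_n,&u_n\in T_nx_n,\\ z_n=(1-\gamma_n)x_n+\gamma_nw_n,&w_n\in T_ny_n,\\ x_{n+1}=\alpha_nw+(1-\alpha_n)z_n.\end{cases}\tag{2}$$
Daman and Zegeye [3] treated single-valued pseudocontractions by a scheme of this kind. Woldeamanuel, Sangago and Zegeye [13] studied (2) for Lipschitz hemicontractive-type mappings. In [14] they observed that their argument used a false inequality, and they restored the proof by assuming
$$\|u_n-w_n\|\le2D(T_nx_n,T_ny_n).\tag{3}$$
Their range of parameters is
$$0<\alpha\le\gamma_n\le\beta_n\le\beta<\frac1{1+\sqrt{1+4L^2}}.\tag{4}$$

Coupling successive selections goes back to Nadler [11], and it also underlies the Ishikawa theorems of Isiogugu [8] and of Isiogugu and Osilike [9]. Strictly pseudocontractive mappings can be handled by one-step methods, where the issue does not arise [1, 2]. Corollary 3.2 of [14] uses nearest points, but assumes that $P_{T_i}$ is Lipschitz.

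**Remark 1.1.** The nearest point of a convex set is in general only $\frac12$-Hölder continuous as a function of the set; see Moreau [10] and Svaiter [12]. So even nearest points can violate (3), whatever constant replaces $2$.

**Example 1.1.** On $\mathbb R^2$ let $Tx$ be the segment $[0,f(x)]$, where $f(s,t)=\frac12(|s-\frac12|-\frac12,\,t)$. This is a contraction with $F(T)=\{0\}$ and $T0=\{0\}$. For $0<h<\frac12$, take $x=(1,h)$ and $y=(1-2h^2,h)$. Then $P_Tx=(0,h/2)$ and $P_Ty=0$, whereas $D(Tx,Ty)\le h^2$.

The erratum shows that a proof fails without (3). It leaves open whether the algorithm does.

**Question.** When does (2) converge if $u_n$ and $w_n$ are chosen independently of each other?

We answer this under the remaining hypotheses of [14], listed as (A) and (B) below. In Section 3 we show that convex values make (3) unnecessary, at the price of a slightly smaller step. For nearest points, the Lipschitz assumption on $P_{T_i}$ can be replaced by one on $T_i$. In Section 4 we show that our parameter regions are exact up to their boundaries when $L>1$ and $N\ge2$. In particular, part of the range (4) fails without (3), even for segment-valued mappings of a compact subset of $\mathbb R^3$. In Section 5 we determine how much non-convexity small steps can tolerate.

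## 2. Preliminaries

**Definition 2.1.** $I-T$ is *demiclosed at zero* if $x_n\rightharpoonup q$ and $d(x_n,Tx_n)\to0$ imply $q\in Tq$.

This is the form in which the property is applied in [14]. It is automatic for Lipschitz mappings in finite dimensions. We use the following hypotheses.

**(A)** The mappings $T_1,\dots,T_N:K\to CB(K)$ are $L$-Lipschitz with $L\ge1$, each $I-T_i$ is demiclosed at zero, and $\mathcal F=\bigcap_iF(T_i)\ne\emptyset$. The parameters lie in $(0,1)$ and satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\gamma_n\ge\alpha>0$.

**(B)** Each $T_i$ is hemicontractive-type, and $T_ip=\{p\}$ for all $p\in\mathcal F$.

The first lemma is standard.

**Lemma 2.1.** For $x,y\in H$ and $t\in[0,1]$:

1. $\|(1-t)x+ty\|^2=(1-t)\|x\|^2+t\|y\|^2-t(1-t)\|x-y\|^2$.
2. $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$.
3. If $C$ is closed and convex and $y\in C$, then $\langle x-P_Cx,\,y-P_Cx\rangle\le0$.

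**Lemma 2.2.** [15] Let $s_k\ge0$ and $s_{k+1}\le(1-A_k)s_k+A_k\delta_k$, where $A_k\in(0,1)$, $\sum A_k=\infty$ and $\limsup\delta_k\le0$. Then $s_k\to0$.

A *step* of $T$ from $x\in K$, with parameters $\beta,\gamma\in(0,1)$, consists of
$$u\in Tx,\quad y=(1-\beta)x+\beta u,\quad v\in Ty,\quad z=(1-\gamma)x+\gamma v.$$
For a step we write
$$a=u-x,\quad b=v-y,\quad c=v-x=\beta a+b,\quad r_x=d(x,Tx),\quad r_y=d(y,Ty).$$
Its *gain* is
$$G=\beta(1-\beta)\|a\|^2+(1-\gamma)\|c\|^2-\beta r_x^2-r_y^2.\tag{5}$$
If $a=0$, then $r_x=r_y=0$ and $G\ge0$. If $u$ and $v$ are nearest points, then
$$G=2\beta(1-\gamma)\langle a,b\rangle-\gamma\beta^2\|a\|^2-\gamma\|b\|^2.\tag{6}$$

The next lemma is Ishikawa's computation [7], stopped before the Lipschitz condition is used.

**Lemma 2.3.** If (1) holds for the pairs $(x,u)$ and $(y,v)$, then
$$\|z-p\|^2\le\|x-p\|^2-\gamma G.$$
Equality holds if it holds in both instances of (1).

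**Proof.** Lemma 2.1(1) and inequality (1) give
$$\|y-p\|^2\le\|x-p\|^2+\beta r_x^2-\beta(1-\beta)\|a\|^2,$$
$$\|z-p\|^2\le(1-\gamma)\|x-p\|^2+\gamma(\|y-p\|^2+r_y^2)-\gamma(1-\gamma)\|c\|^2.$$
Substitute the first inequality into the second. ∎

**Lemma 2.4.** Assume (A) and $\gamma_n\le\frac12$. For each $i$ and $x$, fix a nonempty set of *allowed* points of $T_ix$, all satisfying (1) for every $p\in\mathcal F$. Suppose there is $\kappa>0$ such that $G\ge\kappa\|a\|^2$ for every allowed step of every $T_i$ with any of the parameters $(\beta_n,\gamma_n)$. Then $\mathcal F$ is closed and convex, and every sequence (2) with allowed selections converges strongly to $P_{\mathcal F}w$.

**Proof.** Let $x$ lie in the closed convex hull of $\mathcal F$, and take an allowed step of $T_i$ from $x$. By Lemma 2.3,
$$\|z-p\|^2-\|x-p\|^2\le-\alpha\kappa\|a\|^2\qquad(p\in\mathcal F).$$
The left side is continuous and affine in $p$, so we may put $p=x$. This gives $a=0$, that is, $x\in T_ix$. Hence $\mathcal F$ is closed and convex.

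Let $p=P_{\mathcal F}w$, and let $G_n\ge0$ be the gain of the $n$th step. Since $\|z_n-p\|\le\|x_n-p\|$, induction gives $\|x_n-p\|\le\|w-p\|$. In any step, $r_x\le\|a\|$ and $r_y\le(1+L)\|a\|$. So (5) and $\gamma_n\le\frac12$ give a constant $C$ such that
$$\|u_n-x_n\|^2+\|z_n-x_n\|^2\le CG_n.\tag{7}$$
Put $s_n=\|x_n-p\|^2$ and $\ell_n=2\langle w-p,x_{n+1}-p\rangle$. Lemmas 2.1(2) and 2.3 give
$$s_{n+1}\le(1-\alpha_n)(s_n-\alpha G_n)+\alpha_n\ell_n.$$

We iterate this over the block $I_k=\{kN+1,\dots,kN+N\}$, and then argue in the manner of [6]. Set
$$A_k=1-\prod_{n\in I_k}(1-\alpha_n),\qquad B_k=\max_{n\in I_k}\ell_n,\qquad \Gamma_k=\alpha(1-\sup_m\alpha_m)^N\sum_{n\in I_k}G_n.$$
Then $A_k\to0$, $\sum A_k=\infty$, $\{B_k\}$ is bounded, and
$$s_{(k+1)N+1}\le(1-A_k)s_{kN+1}+A_k\delta_k,\qquad\delta_k=B_k-\Gamma_k/A_k.$$

Suppose that $\delta_k\ge\varepsilon>0$ along a subsequence. Along it, $B_k\ge\varepsilon$ and $\Gamma_k\le A_kB_k\to0$, and we may assume that $x_{kN+1}\rightharpoonup q$. By (7) and $\alpha_n\to0$, we get $x_{kN+i}\rightharpoonup q$ for $1\le i\le N+1$, and $d(x_{kN+i},T_ix_{kN+i})\to0$ for $1\le i\le N$. Hence $q\in\mathcal F$, and
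$$B_k\to2\langle w-p,q-p\rangle\le0,$$
a contradiction.

Lemma 2.2 now gives $s_{kN+1}\to0$. Since $s_{n+1}\le s_n+\alpha_n\ell_n$, it follows that $s_n\to0$. ∎

Convexity will enter through the quantity
$$\rho_\delta(f,g)=\min_{0\le t\le1}\big(\|(1-t)f+tg\|+t\delta\big)\le\|f\|\qquad(f,g\in H,\ \delta\ge0).$$

**Lemma 2.5.**

1. If $C$ is convex, $f\in C$ and $d(g,C)\le\delta$, then $d(0,C)\le\rho_\delta(f,g)$.
2. If $f\ne0$, then $\rho_\delta(f,g)=\|f\|$ if and only if $\langle f,g-f\rangle+\delta\|f\|\ge0$.
3. In $\mathbb R^2$, $\ \rho_\delta(f,g)=\max_{\|\nu\|=1}\min\{\langle\nu,f\rangle,\ \langle\nu,g\rangle+\delta\}$.

**Proof.** For (1), convexity gives $d((1-t)f+tg,C)\le t\delta$. For (2), the function being minimized is convex, so it suffices to differentiate at $t=0$.

The minimax theorem gives (3) with the maximum taken over $\|\nu\|\le1$. In the plane there is a nonzero vector whose inner products with $f$ and $g$ are both nonnegative. Moving a maximizer in that direction brings it to the unit circle without lowering the minimum. ∎

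## 3. Convergence results for a finite family of convex-valued mappings

Let $e=(1,0)$. For $c\in\mathbb R^2$ put
$$E_\delta(c)=\beta(1-\beta)+(1-\gamma)\|c\|^2-\beta\rho_\delta(e,c)^2-\rho_\delta\big(c-\beta e,(1-\beta)e\big)^2.$$
Both $\rho$-terms are bounded in $c$, so $E_\delta$ attains its minimum. Define
$$\Phi(L,\beta,\gamma)=\min_{c\in\mathbb R^2}E_{L\beta}(c),\qquad\Psi(L,\beta,\gamma)=2\beta(1-\beta)-\gamma-2L\beta^2(1-\gamma).$$
The sign of $\Phi$ will govern arbitrary selections, and the sign of $\Psi$ will govern nearest points.

**Theorem 3.1.** Assume (A) and (B), and let each $T_i$ have convex values. If $\inf_n\Phi(L,\beta_n,\gamma_n)>0$, then (2) converges strongly to $P_{\mathcal F}w$ for every choice of $u_n\in T_nx_n$ and $w_n\in T_ny_n$.

**Proof.** Consider a step of $T=T_i$ with $a\ne0$, and put $\delta'=L\beta\|a\|\ge D(Tx,Ty)$. The convex set $Tx-x$ contains $a$ and has distance at most $\delta'$ from $c$. The convex set $Ty-y$ contains $c-\beta a$ and has distance at most $\delta'$ from $u-y=(1-\beta)a$. By Lemma 2.5(1),
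$$r_x\le\rho_{\delta'}(a,c),\qquad r_y\le\rho_{\delta'}\big(c-\beta a,(1-\beta)a\big).$$
Embed the span of $a$ and $c$ isometrically in $\mathbb R^2$, sending $a/\|a\|$ to $e$. Then (5) gives $G\ge\Phi(L,\beta,\gamma)\|a\|^2$.

Moreover, $\Phi\le E_{L\beta}(e)=2\beta(1-\beta)-\gamma$, so $\gamma_n<\frac12$. Apply Lemma 2.4 with all points allowed. ∎

We next give an explicit range of parameters.

**Theorem 3.2.** Assume (A) and (B), let each $T_i$ have convex values, and suppose that
$$\gamma_n\le\beta_n\le\frac{0.45}{L+1}.$$
Then (2) converges strongly to $P_{\mathcal F}w$ for every choice of the selections.

**Proof.** By Theorem 3.1, it suffices to show that $\Phi\ge\beta/500$ whenever $\gamma\le\beta\le0.45/(L+1)$. Here $\beta\le\frac9{40}$ and $L\beta\le\frac9{20}-\beta$. Since $E_\delta$ is nonincreasing in $\gamma$ and in $\delta$, we may take $\gamma=\beta$ and $\delta=\frac9{20}-\beta$.

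Put $k=1-\beta$, $g=c-e$, $b=ke+g$, $R_1=\rho_\delta(e,e+g)$ and $R_2=\rho_\delta(b,b-g)$. Applying Lemma 2.1(1) to $b=kc+\beta g$, we obtain
$$\frac{E_\delta(c)}\beta=1-2\beta-\|g\|^2+(1-R_1^2)+\frac{\|b\|^2-R_2^2}{\beta}.\tag{8}$$
This identity holds for every $\delta$ whenever $\gamma=\beta$. Its last two terms are nonnegative. So if $\|g\|^2\le\frac12$, the right side is at least $\frac1{20}$. Assume from now on that $\|g\|^2>\frac12$.

For $m\ge0$ and $0\le h\le1$ we have $\min\{1,m+h\}^2\le m^2+2h-h^2$, as one sees by comparing $m$ with $1-h$. Taking $m=\|e+g/3\|$ and $h=\delta/3$ gives
$$1-R_1^2\ge-\tfrac23\langle e,g\rangle-\tfrac19\|g\|^2-\tfrac23\delta+\tfrac19\delta^2.\tag{9}$$

For $t\in[0,1]$ we have $R_2\le\min\{\|b\|,\|b-tg\|+t\delta\}$. Hence
$$R_2^2\le\|b-tg\|^2+2t\delta\|b\|\le\|b-tg\|^2+t\big(\tfrac47\|b\|^2+\tfrac74\delta^2\big).$$
Choose $t=7\beta/(9k)$ and expand $b=ke+g$. This yields
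$$\frac{\|b\|^2-R_2^2}\beta\ge\frac23\langle e,g\rangle+\Big(\frac{10}{9k}-\frac{49\beta}{81k^2}\Big)\|g\|^2-\frac{4k}9-\frac{49\delta^2}{36k}.\tag{10}$$
When (9) and (10) are inserted in (8), the inner products cancel, leaving
$$\frac{E_\delta(c)}\beta\ge\frac{23}{90}-\frac{8\beta}9-\frac{\delta^2(45+4\beta)}{36k}+\beta\,\frac{90k-49}{81k^2}\,\|g\|^2.$$

We have $90k-49\ge\frac25\cdot81k^2$ on $[\frac{31}{40},1]$, since this holds at both endpoints. So the last term is at least $\beta/5$. Expanding shows that $\delta(45+4\beta)\le k(\frac{81}4-22\beta)$. Since $\beta\le\frac9{40}$, it follows that
$$\frac{\delta^2(45+4\beta)}{36k}\le\frac{(\frac9{20}-\beta)(\frac{81}4-22\beta)}{36}\le\frac{81}{320}-\frac{7\beta}{10}.$$
Therefore $E_\delta(c)/\beta\ge\frac7{2880}+\frac\beta{90}>\frac1{500}$. ∎

For nearest points the condition has a closed form, and the endpoint condition is not needed.

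**Theorem 3.3.** Assume (A), let each $T_i$ have convex values, and suppose that (1) holds for $u=P_{T_i}x$ whenever $x\in K$ and $p\in\mathcal F$. If $\inf_n\Psi(L,\beta_n,\gamma_n)>0$, then (2) with $u_n=P_{T_n}x_n$ and $w_n=P_{T_n}y_n$ converges strongly to $P_{\mathcal F}w$.

**Proof.** Consider a nearest-point step with $\Psi>0$, scaled so that $\|a\|=1$. Put $\delta=L\beta$ and $t=\|b\|$. We use the two inequalities behind the Hölder estimate of Remark 1.1, but keep them separate. By Lemma 2.1(3) and $D(Tx,Ty)\le\delta$,
$$\langle a,v-u\rangle\ge-\delta,\qquad\langle b,u-v\rangle\ge-\delta t.$$
Since $v-u=b-(1-\beta)a$, these read
$$\langle a,b\rangle\ge1-\beta-\delta,\qquad(1-\beta)\langle a,b\rangle\ge t^2-\delta t.\tag{11}$$

**Case 1.** Suppose $t\le1-\beta$. By (6) and the first inequality in (11),
$$G\ge2\beta(1-\gamma)(1-\beta-\delta)-\gamma\beta^2-\gamma(1-\beta)^2=\Psi.$$

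**Case 2.** Suppose $t>1-\beta$. Put $M=2\beta(1-\gamma)/(1-\beta)$. By (6) and the second inequality in (11),
$$G\ge h(t):=t\big((M-\gamma)t-M\delta\big)-\gamma\beta^2.$$
Now $h(1-\beta)=\Psi>0$, which forces $(M-\gamma)(1-\beta)>M\delta$. Hence $h$ increases on $[1-\beta,\infty)$, and again $G\ge\Psi$.

Finally, $\Psi>0$ implies $\gamma<\frac12$. So Lemma 2.4 applies. ∎

Specializing to $\gamma_n\le\beta_n$ gives the following.

**Corollary 3.1.** Assume (A), and let each $T_i$ have convex values. Suppose that (B) holds, or that each $P_{T_i}$ is hemicontractive. If
$$\gamma_n\le\beta_n\le\beta<\beta_0(L):=\frac1{1+L+\sqrt{1+L^2}},$$
then (2) with nearest-point selections converges strongly to $P_{\mathcal F}w$.

**Proof.** The polynomial $q(t)=1-2(L+1)t+2Lt^2$ is positive and decreasing on $[0,\beta_0)$, and negative on $(\beta_0,1]$. Since $2L\beta_n^2<1$, the function $\Psi(L,\beta_n,\cdot)$ is decreasing. Thus
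$$\Psi(L,\beta_n,\gamma_n)\ge\Psi(L,\beta_n,\beta_n)=\beta_nq(\beta_n)\ge\alpha q(\beta)>0.\qquad∎$$

## 4. Sharpness results for a finite family of convex-valued mappings

As in performance estimation [4], we now realize the worst case of a finite-dimensional inequality by actual mappings. One bad step would not rule out convergence. We therefore lift a planar step of negative gain to a tall cylinder, where it can be repeated forever.

**Lemma 4.1.** Let $L>1$, $N\ge2$ and $\beta,\gamma\in(0,1)$. Suppose that $c,c',e'\in\mathbb R^2$ satisfy $\|c'-c\|<L\beta$, $\|e'-e\|<L\beta$ and
$$G_0:=\beta(1-\beta)+(1-\gamma)\|c\|^2-\beta\,d(0,[e,c'])^2-d(\beta e,[c,e'])^2<0.$$
Then there exist a compact convex set $K\subset\mathbb R^3$, a point $w\in K$, a number $\bar\alpha>0$ and mappings $T_1,\dots,T_N:K\to CB(K)$ with the following properties.

1. Each $T_i$ is $L$-Lipschitz and hemicontractive-type, its values are segments or points, and $T_ip=\{p\}$ on $F(T_i)$. Moreover, $\mathcal F=\{0\}$.
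2. If $\beta_n=\beta$, $\gamma_n=\gamma$ and $\alpha_n\le\bar\alpha$ for all $n$, then some sequence (2) satisfies $\inf_n\|x_n\|>0$.

If also
$$\langle e,c'-e\rangle>0\quad\text{and}\quad\langle c-\beta e,e'-c\rangle>0,\tag{12}$$
then this sequence can be taken to be the nearest-point sequence.

**Proof.** *The planar data.* Put $\xi_0=-\gamma c/2$ and $\xi_1=\xi_0+\beta e$. Choose a Lipschitz function $\lambda:\mathbb R^2\to[0,1]$ equal to $0$ near $\xi_0$ and to $1$ near $\xi_1$. Its Lipschitz constant can be arbitrarily close to $1/\beta$. So we can arrange that
$$\varphi_1=\xi_0+(1-\lambda)e+\lambda e',\qquad\varphi_2=\xi_0+(1-\lambda)c'+\lambda c$$
are $L_0$-Lipschitz, with $1\le L_0<L$. Let $B$ be a closed disc centred at $0$ whose interior contains $\xi_0$, $\xi_1$ and the ranges of $\varphi_1,\varphi_2$. Put
$$r(\xi)=d\big(\xi,[\varphi_1(\xi),\varphi_2(\xi)]\big),\qquad\varepsilon=-G_0/2.$$

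For $s\in[0,3]$ let $\chi(s)=\min\{s,1\}$ and $\sigma(s)=\max\{0,1-|s-2|\}$. For $j=1,2$ define
$$h_j(\xi,s)=\frac{\chi(s)^2}{2s}\Big[\sigma(s)\big(r(\xi)^2+\|\xi\|^2\big)-\|\varphi_j(\xi)\|^2-\varepsilon\Big],\qquad h_j(\xi,0)=0.$$
These functions are Lipschitz on $B\times[0,3]$. For some constant $C$ they satisfy
$$|h_j|\le C\chi(s)\le Cs,\qquad h_j\le C\sigma(s)\le C(3-s).\tag{13}$$

*The mappings.* Let $R$ be large and $K=B\times[0,3R]$. For $X=(\xi,Rs)\in K$ put
$$f_j(X)=\big(\chi(s)\varphi_j(\xi),\ Rs+h_j(\xi,s)/R\big),\qquad T_1X=[f_1(X),f_2(X)].$$
By (13), $f_j(K)\subset K$ once $R^2\ge C$.

For a second point $X'=(\xi',Rs')$, we have
$$f_j(X)-f_j(X')=\big(\chi(s)(\varphi_j(\xi)-\varphi_j(\xi')),\ R(s-s')\big)+O(\|X-X'\|/R).$$
The first term has norm at most $L_0\|X-X'\|$. Hence $f_1$, $f_2$ and $T_1$ are $L$-Lipschitz for large $R$.

Since $\chi^2\sigma=\sigma$, for $R^2\ge2C^2/\varepsilon$ we get
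$$\begin{aligned}\|f_j(X)\|^2-\|X\|^2&=\sigma r^2-(1-\sigma)\|\xi\|^2-\varepsilon\chi^2+h_j^2/R^2\\&\le d(X,T_1X)^2-(1-\sigma)\|\xi\|^2-\tfrac12\varepsilon\chi^2.\end{aligned}$$
Here we used that $d(X,T_1X)\ge r(\xi)$ whenever $\sigma(s)>0$. By convexity of the norm, (1) holds with $p=0$ for all points of $T_1X$, and it is strict if $X\ne0$. Strictness excludes $X\in T_1X$. Also $T_10=\{0\}$. So $T_1$ is hemicontractive-type with $F(T_1)=\{0\}$.

Let $J(\xi,t)=(-\xi,t)$, $T_2=JT_1J$, and $T_i=I$ for $3\le i\le N$. Assertion 1 follows.

*The orbit.* We have
$$\|\xi_1\|^2=(1-\beta)\|\xi_0\|^2+\beta\|\xi_0+e\|^2-\beta(1-\beta),\qquad\|\xi_0+c\|^2-\|\xi_0\|^2=(1-\gamma)\|c\|^2.$$
These identities give
$$4\big(\beta h_1(\xi_0,2)+h_2(\xi_1,2)\big)=-G_0-(1+\beta)\varepsilon>0.$$
Choose $\eta\in(0,\frac12)$, independently of $R$, so that $\lambda$ is constant on the closed $\eta$-discs about $\xi_0$ and $\xi_1$, and so that
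$$\beta h_1(\xi,s)+h_2(\xi',s')>0\tag{14}$$
whenever $\|\xi-\xi_0\|,\|\xi'-\xi_1\|\le\eta$ and $|s-2|,|s'-2|\le2\eta$. Put
$$U=\{(\xi,Rs)\in K:\|\xi-\xi_0\|\le\eta,\ s\ge2\},\qquad w=(\xi_0,2R).$$

From $X=(\xi,Rs)\in U$, take the step of $T_1$ with $u=f_1(X)$ and $v=f_2(Y)$, where $Y=(1-\beta)X+\beta u=(\xi',Rs')$. Then $\|\xi'-\xi_1\|\le\eta$, and $|s'-s|\le C/R^2\le\eta$ for large $R$. The step therefore ends at
$$Z=\Big(-\xi_0+(1-\gamma)(\xi-\xi_0),\ \ Rs+\frac\gamma R\big(\beta h_1(\xi,s)+h_2(\xi',s')\big)\Big).$$
The last coordinate of $Z$ is at least $2R$. For $s\le2+\eta$ this follows from (14). For $s>2+\eta$ it follows from (13), once $R^2\ge2C/\eta$.

Choose $\bar\alpha\in(0,1)$ with $2\bar\alpha\|\xi_0\|\le\gamma\eta$. Then $\alpha_nw+(1-\alpha_n)Z\in JU$. The mirror image of this step, for $T_2$, leads in the same way from $JU$ back to $U$. Iterations with $T_i=I$ preserve $U$, because $U$ is convex and contains $w$. Hence $x_n\in U\cup JU$ and $\|x_n\|\ge2R$ for all $n$.

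*Nearest points.* In the step above,
$$\langle f_1(X)-X,\ f_2(X)-f_1(X)\rangle=\langle e,c'-e\rangle+O(\eta+R^{-2}),$$
$$\langle f_2(Y)-Y,\ f_1(Y)-f_2(Y)\rangle=\langle c-\beta e,e'-c\rangle+O(\eta+R^{-2}).$$
Under (12), both are positive for small $\eta$ and large $R$. Then $u=P_{T_1}X$ and $v=P_{T_1}Y$. The same holds for $T_2$ by symmetry. ∎

**Theorem 4.1.** Let $L>1$, $N\ge2$ and $\beta,\gamma\in(0,1)$.

1. If $\Phi(L,\beta,\gamma)<0$, there is a counterexample as in Lemma 4.1.
2. If $\Psi(L,\beta,\gamma)<0$, there is such a counterexample with nearest-point selections.
3. Both $\Phi$ and $\Psi$ are strictly decreasing in $L$.

Thus, for given constant parameters and either selection rule, Theorems 3.1, 3.3 and 4.1 decide convergence for all $L>1$ with at most one exception.

**Proof.** (1) By continuity, choose $c$ and $0<\delta<L\beta$ with $E_\delta(c)<0$. Let $\nu$ and $\nu'$ be maximizers in Lemma 2.5(3) for the pairs $(e,c)$ and $(c-\beta e,(1-\beta)e)$. Put $c'=c+\delta\nu$ and $e'=e+\delta\nu'$. Taking inner products with $\nu$ and $\nu'$ shows that
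$$d(0,[e,c'])\ge\rho_\delta(e,c),\qquad d(\beta e,[c,e'])\ge\rho_\delta\big(c-\beta e,(1-\beta)e\big).$$
So $G_0\le E_\delta(c)<0$, and Lemma 4.1 applies.

(2) The function $\psi(\delta)=2\beta(1-\beta)-\gamma-2\beta(1-\gamma)\delta$ is negative at both $L\beta$ and $1-\beta$. Choose $0<\delta_0<\delta_1<\min\{L\beta,1-\beta\}$ with $\psi(\delta_0)<0$. Take $b\in\mathbb R^2$ with $\|b\|=1-\beta$ and $\langle e,b\rangle=1-\beta-\delta_0$. Put
$$c=\beta e+b,\qquad c'=c+\delta_1e,\qquad e'=e+\delta_1b/\|b\|.$$
The inner products in (12) equal $\delta_1-\delta_0$ and $(1-\beta)(\delta_1-\delta_0)$, so (12) holds. Hence $e$ is the point of $[e,c']$ nearest to $0$, and $c$ is the point of $[c,e']$ nearest to $\beta e$. By (6), $G_0=\psi(\delta_0)<0$, and Lemma 4.1 applies.

(3) This is clear for $\Psi$. Suppose that $\delta<\delta'$ and $\min E_\delta=\min E_{\delta'}$, and let $c_0$ minimize $E_\delta$. Since $E_{\delta'}\le E_\delta$, the point $c_0$ also minimizes $E_{\delta'}$, and neither $\rho$-term at $c_0$ changes between $\delta$ and $\delta'$. This is possible only if both minima defining these terms are attained at $t=0$.

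If $c_0\ne\beta e$, the inequalities of Lemma 2.5(2) hold for both terms with $\delta$. They are then strict with $\delta'$, and so they persist near $c_0$. Hence, near $c_0$,
$$E_{\delta'}(c)=-\beta^2+(1-\gamma)\|c\|^2-\|c-\beta e\|^2.$$
This function is strictly concave, so it has no local minimum.

If $c_0=\beta e$, the same argument for the first term gives $E_{\delta'}(c)\le-\beta^2+(1-\gamma)\|c\|^2$ near $c_0$, with equality at $c_0\ne0$. Again $c_0$ is not a minimizer. Both cases are contradictory. ∎

Now assume (A), (B) and convex values. Let $\beta_{\rm near}$ be the supremum of those $\beta\in(0,1)$ for which $\gamma_n\le\beta_n\le\beta$ guarantees $x_n\to P_{\mathcal F}w$ with nearest-point selections. Define $\beta_{\rm all}$ in the same way for arbitrary selections.

**Corollary 4.1.** For $L>1$ and $N\ge2$,
$$\beta_{\rm near}=\frac1{1+L+\sqrt{1+L^2}},\qquad\frac{0.45}{L+1}\le\beta_{\rm all}\le\min\Big\{\beta_{\rm near},\frac{0.46}L\Big\}.$$

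**Proof.** We have $\Psi(L,\beta,\beta)<0$ for $\beta_0(L)<\beta<1$. So the first formula follows from Corollary 3.1 and Theorem 4.1(2). The lower bound for $\beta_{\rm all}$ is Theorem 3.2. It remains to show that $\Phi<0$ when $\gamma=\beta$ and $\delta=L\beta=0.46$.

In (8), take $g=k(-0.69,\,0.772)$, so that $b=k(0.31,\,0.772)$. Then
$$\langle b,g\rangle=0.382084\,k^2\le0.46\cdot0.831\,k\le\delta\|b\|.$$
Hence $R_2=\|b\|$ by Lemma 2.5(2).

For the unit vector $\nu=\big(\sqrt{1-16k^2/225},\ 4k/15\big)$ we have
$$-\langle\nu,g\rangle\le0.69k\Big(1-\frac{8k^2}{225}\Big)-0.772\cdot\frac{4k^2}{15}.$$
The right side increases on $[0,1]$ and equals $0.4596<\delta$ at $k=1$. Lemma 2.5(3) therefore gives $R_1^2\ge1-16k^2/225$. Since $1-2\beta<k^2$, identity (8) yields
$$E_\delta(c)/\beta<k^2\big(1-1.072084+\tfrac{16}{225}\big)<0.\qquad∎$$

**Remark 4.1.** Since $L+\sqrt{1+L^2}>\sqrt{1+4L^2}$, the number $\beta_{\rm near}$ lies strictly below the bound in (4). So Theorem 3.1 of [14] becomes false for every $L>1$ if (3) is simply deleted. The ratio of these two bounds nevertheless tends to $1$ as $L\to\infty$. For large $L$ we also have $\beta_{\rm all}<\beta_{\rm near}$.

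## 5. Convergence results for mappings with non-convex values

For $\theta\in[0,1]$, we say that $T$ satisfies $(M_\theta)$ if
$$\Big\|x-\frac{u+u'}2\Big\|\ge\theta\,d(x,Tx)\qquad(x\in K,\ u,u'\in Tx).$$
Every mapping satisfies $(M_0)$, and convex-valued mappings satisfy $(M_1)$.

**Theorem 5.1.** Assume (A) and (B), and let each $T_i$ satisfy $(M_\theta)$. Let $\tau>0$ be such that $\Delta:=4\theta^2-2-\tau>0$. If
$$\gamma_n\le\tau\beta_n\quad\text{and}\quad(L+1)\beta_n\le\Delta/200,$$
then (2) converges strongly to $P_{\mathcal F}w$ for every choice of the selections.

**Proof.** Consider a step with $a\ne0$. Put $m=\|a+b\|$ and $\varepsilon=(L+1)\beta$. Note that $\tau<2$ and $\varepsilon\le\frac1{100}$. Scale so that $\max\{m,\|b\|\}=1$. Then $\|a\|\le2$ and $r_y\le\|b\|\le1$.

We have $d(u,Ty)\le L\beta\|a\|$. So $(M_\theta)$ at $y$ gives $2\theta r_y\le\|(1-\beta)a+b\|+L\beta\|a\|$. Together with the Lipschitz condition, this yields
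$$2\theta r_y\le m+2\varepsilon,\qquad r_x\le r_y+2\varepsilon,\qquad\|c\|\le\|b\|+2\varepsilon.$$
Also $(t+2\varepsilon)^2\le t^2+5\varepsilon$ for $t\in[0,1]$. From (5) we obtain
$$\begin{aligned}G/\beta&\ge m^2-\|b\|^2-r_x^2-\tau\|c\|^2+(\|b\|^2-r_y^2)/\beta\\&\ge m^2-(2+\tau)r_y^2+(\|b\|^2-r_y^2)-15\varepsilon.\end{aligned}$$
Put $\lambda=\Delta/5$. We have $m^2\ge\lambda m^2+(1-\lambda)4\theta^2r_y^2-5\varepsilon$ and $(1-\lambda)4\theta^2-2-\tau\ge\lambda$. Hence
$$G/\beta\ge\lambda(m^2+\|b\|^2)-20\varepsilon\ge\frac\Delta{10}\ge\frac\Delta{40}\|a\|^2.$$
Since $\beta_n\ge\alpha/\tau$ and $\gamma_n<\frac12$, Lemma 2.4 applies. ∎

The inequality $4\theta^2>2+\tau$ cannot be weakened, even for one mapping and nearest points.

**Theorem 5.2.** Let $L>1$, $\theta\in[0,1]$ and $\beta,\gamma\in(0,1)$, with $4\theta^2\le2+\gamma/\beta$. There is an $L$-Lipschitz hemicontractive-type mapping $T:\mathbb R^4\to CB(\mathbb R^4)$ with the following properties.

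1. Each value has at most two points, $(M_\theta)$ holds, $F(T)=\{0\}$ and $T0=\{0\}$.
2. If $\beta_n=\beta$, $\gamma_n=\gamma$, $w\neq0$ and $\sup_n\alpha_n$ is small enough, then some nearest-point sequence (2) satisfies $\|x_n\|\to\infty$.

**Proof.** Identify $\mathbb R^4$ with the quaternions. Put $\mu=\sqrt{L^2-1}$, $q_\pm=\theta\,\mathbf i\pm\sqrt{1-\theta^2}\,\mathbf j$ and
$$Tx=\{x+\mu q_+x,\ x+\mu q_-x\}.$$
Left multiplication by $q_\pm$ is a skew-symmetric isometry. So $T$ is $L$-Lipschitz, both points of $Tx$ are at distance $\mu\|x\|$ from $x$, and (1) holds with equality for $p=0$. The midpoint of the two points is at distance $\theta\mu\|x\|$ from $x$. This proves assertion 1.

Select $a=\mu q_+x$ and $b=\mu q_-y$. Then
$$\langle a,b\rangle=(2\theta^2-1)\|a\|^2,\qquad\|b\|\ge\|a\|.$$
By (6),
$$G\le\big(\beta(1-\gamma)(4\theta^2-2)-\gamma\big)\|a\|^2\le-\gamma^2\mu^2\|x\|^2.$$
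The equality case of Lemma 2.3 gives $\|z\|\ge k\|x\|$, where $k=\sqrt{1+\gamma^3\mu^2}>1$. If $\alpha_n\le(k-1)/(2k+2)$ and $\|x_n\|\ge\|w\|$, then
$$\|x_{n+1}\|\ge(1-\alpha_n)k\|x_n\|-\alpha_n\|w\|\ge\tfrac{k+1}2\|x_n\|.$$
Assertion 2 follows by induction. ∎

Combining Theorems 5.1 and 5.2 gives two exact thresholds.

**Corollary 5.1.** Let $L>1$, and consider all families satisfying (A), (B) and $(M_\theta)$, with arbitrary selections.

1. Some constant choice $\gamma=\beta$ guarantees $x_n\to P_{\mathcal F}w$ if and only if $\theta>\sqrt3/2$.
2. Some constant pair $(\beta,\gamma)$ guarantees it if and only if $\theta>1/\sqrt2$.

**Remark 5.1.** For convex values and slightly smaller steps, Theorem 3.2 removes condition (3) from Theorem 3.1 of [14], and Corollary 3.1 covers nearest-point mappings that are not Lipschitz, which Corollary 3.2 of [14] excludes. For general closed bounded values, Theorem 5.2 shows that no choice of constant steps can replace a restriction on the selections. We have not decided the boundary cases $\Phi=0$ and $\Psi=0$, nor whether the regions of Section 3 can be enlarged when $N=1$.
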